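# How Noisy Must a Phantom Gradient Be? Piecewise-Linear Interpolation for Integer-Ordered Simulation Optimization

Claude

*Autonomous unpublished manuscript*

We consider the interpolation step in gradient-based simulation optimization over integer-ordered variables. R-SPLINE extends a sample-path function from $\mathbb Z^d$ to $\mathbb R^d$ by a continuous piecewise-linear rule that simulates $d+1$ vertices of the enclosing hypercube. For uncorrelated errors of equal variance, the gradient of the extension has $2d$ times the variance of one estimate. We ask how much of this noise is forced by continuity and piecewise linearity, assuming that all vertices of the hypercube are feasible.

For every $\epsilon\in(0,1]$, we construct a continuous piecewise-linear rule that simulates at most $(1+\epsilon)d+1$ vertices and whose gradient variance, for such errors, is bounded independently of $d$. Both quantities are averages over the hypercube. The product of simulation cost and variance is then of order $d$, which is optimal, against order $d^2$ for R-SPLINE. For arbitrarily correlated errors, a randomized rule using at most $2d+1$ vertices on average amplifies mean squared error by $O(\log d)$ on average, whereas R-SPLINE's rule can amplify it by $4d$. Conversely, with only $d+1$ vertices the average variance must grow with $d$, and every rule has a region on which the product is at least $d^2$.

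Categories and Subject Descriptors: G.1.1 [**Numerical Analysis**]: Interpolation; G.1.6 [**Numerical Analysis**]: Optimization; I.6.1 [**Simulation and Modeling**]: Simulation Theory

General Terms: Algorithms, Theory

## 1. INTRODUCTION

We consider simulation optimization (SO) on the integer lattice. An objective $g$ on $\mathbb Z^d$ is to be minimized, and $m$ calls to an oracle at a point $v$ produce an estimate $\hat g_m(v)$. A function on a lattice has no gradient, but a continuous extension of it can. R-SPLINE [Wang et al. 2013] takes its search directions from such *phantom gradients*. Its interpolation routine, PLI, sorts the fractional parts of $x$ and walks across the enclosing hypercube one coordinate at a time in that order. It then interpolates linearly among the $d+1$ vertices visited.

Wang et al. regard the choice of simplex as arbitrary, and they motivate PLI by its low cost and its continuity. The choice also has a statistical consequence. Each component of the PLI gradient is a difference of two estimates and ignores the other $d-1$.

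A factorial experiment would use every estimate for every component. An interpolation, however, must supply an experiment at every $x$, and these experiments must fit together into one continuous function that agrees with the data. This is what makes the phantom gradients the gradients of a single relaxation of the sample-path problem. We therefore ask: *how many oracle calls does a phantom gradient of given accuracy require?*

We show that, for uncorrelated errors and on average over the hypercube, fitting the experiments together costs only a constant factor. PLI loses a factor of order $d$.

### 1.1. Competitors

PLI interpolates on the triangulation of Freudenthal [1942], and on one hypercube it is the extension of Lovász [1983]. The same extension underlies the discrete SO methods of Lim [2012] and Zhang et al. [2023]. The usual alternative is multilinear interpolation, which has little noise but needs all $2^d$ vertices; Gupta et al. [2016] compare the two. We know of no earlier continuous interpolation whose product of cost and gradient variance is $o(d^2)$.

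Gradient estimation at a single point is well understood. The lower bound in Theorem 2.2(i) is essentially the weighing bound of Hotelling [1944], and the designs of Plackett and Burman [1946] attain it. Lengyel et al. [2023] optimize a simplex against both noise and curvature. These methods do not produce a continuous extension. The spherical cubes of Kindler et al. [2008] exhibit a related dimension-free phenomenon for randomized rounding. A single realization of that rounding is discontinuous, and its average involves exponentially many lattice points.

Our construction borrows several ideas. Arroyo and Ortiz [2006] obtain interpolation weights from a linear program with an entropy penalty. Quadratic penalties are known to preserve sparsity [Blondel et al. 2018; González-Sanz and Nutz 2024]. Poisson heights with exponential intensity appear in Maddison et al. [2014] and in the Gaussian–Delaunay tessellation of Gusakova et al. [2021], whose typical cell is a volume-weighted random simplex. Theorem 4.1 is a calculation of the same kind. The designs that it produces are mixtures of the volume-rescaled samples of Dereziński et al. [2022], and Lemma 4.2(iii) refines their inverse-moment bound for our setting. For triangulations, the counting identity behind Theorem 2.2(iii) follows from Glazyrin [2012].

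### 1.2. Contributions

Let $\bar n$ be the number of vertices that a rule simulates. Let $\bar\kappa$ be the total variance of its gradient under uncorrelated errors of unit variance. Both are averaged over a fully feasible hypercube. PLI has $\bar n=d+1$ and $\bar\kappa=2d$.

(i) For $0<s\le d$, there is a continuous piecewise-linear rule with $\bar n\le d+1+s$ and $\bar\kappa\le C(d/s)\ln(2d/s)$, where $C$ is an absolute constant. The infimum of $\bar n\bar\kappa$ is therefore of order exactly $d$ (Theorem 5.4).

(ii) A randomized rule with expected $\bar n$ at most $2d+1$ handles arbitrary departures from linearity, including curvature and the correlation caused by common random numbers. If the departures are independent of the rule's randomization, it amplifies their mean square by $O(\log d)$ on average (Theorem 5.2). For PLI the factor can be $4d$.

(iii) The extra vertices and the averaging are both needed. Every rule with $d+1$ vertices has $\bar\kappa\ge2\ln d$, and every rule has a linear piece on which cost times variance is at least $d^2$ (Theorem 2.2).

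(iv) With one more vertex, (i) and (ii) hold for the points at which R-SPLINE actually requests gradients, namely small uniform perturbations of an integer point (Proposition 6.1).

### 1.3. Organization

Section 2 formulates the problem and proves the lower bounds. Section 3 introduces our interpolation, and Section 4 finds the distribution of the vertices that it uses. Section 5 proves the upper bounds. Sections 6 and 7 discuss implementation and open questions.

### 1.4. Notation and Terminology

We use these conventions: (i) $Q=[0,1]^d$ and $\mathbb V=\{0,1\}^d$; (ii) $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix; (iii) $e_i$ is a unit vector and $\partial_i$ is the $i$th partial derivative; (iv) $t^+=\max(t,0)$ and $H_k=\sum_{j=1}^k1/j$; (v) $|c|$ is the number of ones in a binary vector $c$, and $|I|$ is the length of an interval $I$; (vi) $C$ is an absolute constant whose value may change between occurrences.

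## 2. PROBLEM STATEMENT

We keep the structural properties of PLI and leave the choice of vertices free.

*Definition 2.1.* A *rule* is a continuous map $w=(w_v)_{v\in\mathbb V}$ on $Q$ that is affine on each of finitely many full-dimensional polytopes (its *pieces*) covering $Q$, and that satisfies

$$w_v(x)\ge0,\qquad \sum_vw_v(x)=1,\qquad \sum_vw_v(x)\,v=x. \tag{1}$$

It extends $f:\mathbb V\to\mathbb R$ to $\bar f(x)=\sum_vw_v(x)f(v)$.

By (1), only vertices of the smallest face containing $x$ receive weight. Hence $\bar f=f$ on $\mathbb V$, and reflecting the rule across the facets of $Q$ gives a continuous extension of any function on $\mathbb Z^d$. We may therefore work in one hypercube, all of whose vertices we assume feasible.

### 2.1. Noise in the Phantom Gradient

Define

$$n(x)=\#\{v:w_v(x)>0\},\qquad \kappa(x)=\sum_v\|\nabla w_v(x)\|^2=\sum_{i=1}^d\|\partial_iw(x)\|^2, \tag{2}$$

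and let $\bar n$ and $\bar\kappa$ be their integrals over $Q$. In the interior of a piece, each $w_v$ is either positive or identically zero. The same $n(x)$ vertices thus determine both $\bar f(x)$ and $\nabla\bar f(x)$. Their convex hull contains $x$, so $n(x)\ge d+1$ almost everywhere.

Write $\hat g_m=\ell+\Delta$ on $\mathbb V$, where $\ell$ is affine with slope $\beta$. Every rule reproduces $\ell$, so the phantom gradient is $\hat\gamma(x)=\beta+\sum_v\Delta(v)\nabla w_v(x)$. If the $\Delta(v)$ are uncorrelated with mean zero and variance $\sigma^2/m$, then

$$\mathrm E\|\hat\gamma(x)-\beta\|^2=\sigma^2\kappa(x)/m. \tag{3}$$

The gradient costs $m\,n(x)$ oracle calls. Average cost times average squared error is therefore $\sigma^2\bar n\bar\kappa$, whatever the sample size. For PLI, $\bar n\bar\kappa=2d(d+1)$.

### 2.2. Scope for Improvement

Our first result limits what any rule can achieve.

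THEOREM 2.2. *Let $w$ be a rule.*

*(i) $\bar n\bar\kappa\ge4d$.*

*(ii) In the interior of some piece, $n\kappa\ge d^2$.*

*(iii) If $d\ge2$ and $n=d+1$ almost everywhere, then $\bar\kappa\ge2\ln d$.*

PROOF. (i) In the interior of a piece, let $k_i$ count the vertices with $w_v>0$ and $v_i=1$. Differentiating (1) shows that the $\partial_iw_v$ sum to $1$ over these vertices and to $-1$ over the other $n-k_i$. By the Cauchy–Schwarz inequality,

$$\kappa\ge\sum_{i=1}^d\Big(\frac1{k_i}+\frac1{n-k_i}\Big)\ge\frac{4d}n. \tag{4}$$

Integrate and apply Jensen's inequality.

(ii) Let $x(t)=(t,t^2,\dots,t^d)$. A nonzero affine function has constant nonzero sign at $x(t)$ for all small $t>0$. These points therefore lie in the interior of one piece. If $v_j=1$, then $0\le w_v(x(t))\le t^j$ by (1), and so $\partial_iw_v=0$ on this piece for every $i<j$.

It follows that the $\partial_iw_v$ sum to $1$ over the vertices whose last nonzero component is the $i$th. If $n_i$ of these vertices have positive weight, then $\kappa\ge\sum_i1/n_i\ge d^2/n$.

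(iii) On each piece the positive weights are the barycentric coordinates of a simplex, so they satisfy $\nabla w_v\cdot(v-x)=1-w_v$. Fix $i$ and consider the Lipschitz vector field

$$F(x)=\sum_{v:\,v_i=1}w_v(x)(v-x).$$

Its normal component vanishes on every facet of $Q$, its $i$th component is $x_i(1-x_i)$, and its divergence is $k_i-(d+1)x_i$. The divergence theorem gives

$$t(1-t)=\int_{Q\cap\{x_i\le t\}}\big(k_i-(d+1)x_i\big)\,dx.$$

Hence $k_i$ has mean $1+(d-1)t$ on almost every slice $\{x_i=t\}$. Jensen's inequality on each slice yields $\int_Qk_i^{-1}\ge(\ln d)/(d-1)$. By reflection, the same bound holds with $n-k_i$ in place of $k_i$. Now use (4). □

Part (ii) says that PLI is within a factor $2+2/d$ of optimal at the worst point. Part (i) leaves room for a gain of order $d$ on average, and we show next that this gain is available.

## 3. RPLI OVERVIEW

Our basic construction is Regression-based Piecewise-Linear Interpolation (RPLI). It uses a parameter $s>0$ and a collection of *marks* $(z_j,h_j)\in\mathbb V\times\mathbb R$. Independently at each vertex, the heights $h_j$ form a Poisson process on $\mathbb R$ with intensity $e^h\,dh$. With probability one, every vertex has a mark and only finitely many marks lie below any given height. The marks are drawn once and used for every $x$.

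Given $x$, RPLI solves

$$\min\sum_j\Big(h_ju_j+\tfrac12u_j^2\Big)\quad\text{subject to}\quad u\ge0,\quad\sum_ju_j(1,z_j)=s(1,x) \tag{5}$$

over finitely supported $u$, and sets $w_v(x)=s^{-1}\sum_{j:z_j=v}u_j$. The linear term favors a few low marks, while the quadratic term spreads the weight. Algorithm 1 lists the logic in dual form.

---

**ALGORITHM 1:** RPLI

**Require:** point $x\in Q$; sample size $m$; parameter $s$; marks $(z_j,h_j)$
**Ensure:** interpolated value and, for almost every $x$, its gradient $\hat\gamma$

1. Find an affine function $a$ minimizing $\frac12\sum_j[(a(z_j)-h_j)^+]^2-s\,a(x)$.
2. Set $u_j=(a(z_j)-h_j)^+$, and call mark $j$ *active* if $u_j>0$.
3. Observe $\hat g_m$ at each vertex that has an active mark.
4. Set $\hat\gamma$ to the least-squares slope of $\hat g_m(z_j)$ on $z_j$ over the active marks, fitting an intercept.
5. **return** $s^{-1}\sum_ju_j\hat g_m(z_j)$ and $\hat\gamma$.

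---

Let $N$ be the number of active marks, and let $r$ be the largest number of them at one vertex. Let $A$ be the matrix with rows $(1,z_j)$ for the active marks. Denote its columns by $c_0,\dots,c_d$, and put $G=A^{\mathsf T}A$, indexed from $0$ to $d$. We identify $a(v)=a_0+\theta\cdot v$ with the vector $(a_0,\theta)$.

The next lemma shows that the regression slopes in Step 4 are the gradients of one continuous interpolant.

LEMMA 3.1. *(i) Problem (5) has a unique solution, and $w$ is a rule.*

*(ii) A feasible $u$ is optimal if and only if, for some affine $a$,*

$$u_j=(a(z_j)-h_j)^+\quad\text{for all }j. \tag{6}$$

*(iii) Outside finitely many hyperplanes, $a$ is unique and piecewise affine in $x$, and $\nabla\bar f$ is the least-squares slope of $f$ over the active marks. At such points,*

$$\|\partial_iw\|^2\le r\,(G^{-1})_{ii},\qquad \partial_i\theta_i=s\,(G^{-1})_{ii},$$

*and $\theta_i$ is nondecreasing in $x_i$.*

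PROOF. Let $h(v)$ be the lowest height at $v$. If a mark with $h_j>h(z_j)+s$ has positive weight, moving that weight to the lowest mark at $z_j$ reduces the objective. We may discard all such marks, which leaves a finite, feasible, strictly convex quadratic program.

Its Karush–Kuhn–Tucker conditions are (6). They imply $a(v)\le h(v)+s$, so (6) also holds for the discarded marks. This proves (ii). Feasibility of (6) is the first-order condition for Step 1 of Algorithm 1.

By (6), the graph of $x\mapsto u(x)$ is a bounded finite union of projections of polyhedra. Thus $u$ is continuous and piecewise linear, which proves (i).

In the interior of a piece of $u$, the active marks do not change and $A$ has rank $d+1$. Restricting $u$ and $h$ to the active marks gives

$$u=Aa-h,\qquad Ga=s(1,x)+A^{\mathsf T}h. \tag{7}$$

Hence $\partial_ia=sG^{-1}e_i$ and $\partial_iu/s=AG^{-1}e_i$. The latter vector holds the least-squares weights for the $i$th slope, and its squared norm is $(G^{-1})_{ii}$. Merging marks at a common vertex multiplies a squared norm by at most $r$.

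Finally, for two points $x$ and $x'$, (6) gives

$$s(\theta-\theta')\cdot(x-x')=\sum_j\big(a(z_j)-a'(z_j)\big)(u_j-u_j')\ge0.$$

This proves the monotonicity. □

## 4. DISTRIBUTION OF THE ACTIVE MARKS

At a uniformly chosen point, the design $A$ has an explicit distribution. For $N\ge d+1$, define a law $\mathrm P_{d,N}$ by generating one column at a time.

Start with the all-ones column $c_0\in\mathbb R^N$. For $i=1,\dots,d$, let $\Pi_i$ project onto the orthogonal complement of $c_0,\dots,c_{i-1}$. Draw $p_i$ uniformly from $(0,1)$, and then draw $c_i=c\in\{0,1\}^N$ with probability

$$p_i^{|c|}(1-p_i)^{N-|c|}\;\frac{\|\Pi_ic\|^2}{(N-i)\,p_i(1-p_i)}. \tag{8}$$

These probabilities sum to one because $\Pi_ic_0=0$ and $\operatorname{tr}\Pi_i=N-i$. Finally, draw $\lambda$ independently and uniformly from the probability vectors in $\mathbb R^N$, and set $X_i=\lambda\cdot c_i$. We write $\mathrm E_{d,N}$ for expectation under this law, and we allow $d=0$.

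THEOREM 4.1. *Evaluate RPLI at a point $X$ that is uniform on $Q$ and independent of the marks. List the active marks in random order, and put $p_i=1/(1+e^{-\theta_i})$ and $\lambda=u/s$. Then $K=N-d-1$ is Poisson with mean $s$, and given $N$, the triple $(A,p,\lambda)$ has law $\mathrm P_{d,N}$. Moreover, $X$ is uniform on $Q$ under every $\mathrm P_{d,N}$.*

PROOF. Fix $N$ and vertices $z_1,\dots,z_N$ for which $A$ has rank $d+1$. Given $x$ and $h\in\mathbb R^N$, define $a$ and $u$ by (7). By Lemma 3.1(ii), these marks are the active ones at $x$ exactly when $u>0$ and no other mark lies below $a$. The region below $a$ has total intensity

$$\Lambda=\sum_ve^{a(v)}=e^{a_0}\prod_i(1+e^{\theta_i}).$$

We use the multivariate Mecke formula [Last and Penrose 2017, Theorem 4.4]. It computes the expectation of a nonnegative sum over ordered $N$-tuples of distinct Poisson points by integrating the tuple against the $N$-fold intensity and adjoining it to the process. It shows that $X$ and the randomly ordered active marks have joint density

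$$\frac1{N!}\exp\Big(\sum_jh_j-\Lambda\Big)\quad\text{on }\{u>0\}.$$

We next change variables. The linear map $(a,u)\mapsto(y,h)=(A^{\mathsf T}u,\,Aa-u)$ has determinant $\pm\det G$. Writing $y=s(1,x)$ and $u=s\lambda$, with $s$ temporarily variable, gives $dy=s^d\,ds\,dx$ and $du=s^{N-1}ds\,d\lambda$, where $d\lambda=d\lambda_1\cdots d\lambda_{N-1}$. For fixed $s$, therefore,

$$dx\,dh=s^{N-d-1}\det G\;da\,d\lambda.$$

We also have

$$\exp\Big(\sum_jh_j\Big)=e^{-s}\Lambda^N\prod_ip_i^{|c_i|}(1-p_i)^{N-|c_i|},\qquad da=\frac{d\Lambda}\Lambda\prod_i\frac{dp_i}{p_i(1-p_i)}.$$

Integration over $\Lambda$ gives $(N-1)!$, which turns $d\lambda$ into the uniform distribution. Thus $\lambda$ is uniform given $(N,A,p)$, and $(N,A,p)$ has density

$$\frac{e^{-s}s^{N-d-1}}{N!}\,\det G\,\prod_{i=1}^dp_i^{|c_i|-1}(1-p_i)^{N-|c_i|-1}. \tag{9}$$

Gram–Schmidt orthogonalization gives $\det G=N\prod_i\|\Pi_ic_i\|^2$. So (9) is the product of the factors (8) and the Poisson probability $e^{-s}s^K/K!$.

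For the last assertion, let $U\subseteq Q$ be a Borel set. We have shown that

$$\sum_{k\ge0}\frac{s^k}{k!}\,\mathrm P_{d,d+1+k}\{X\in U\}=e^s\operatorname{vol}(U)$$

for every $s>0$. Compare coefficients. □

The parameter $s$ is thus the expected number of active marks beyond $d+1$. We need three further properties of $\mathrm P_{d,N}$.

LEMMA 4.2. *The following hold under $\mathrm P_{d,N}$.*

*(i) Given $p_i$ and the earlier columns, the vector $\xi=c_i-p_ic_0$ satisfies $\mathrm E[\xi^{\mathsf T}M\xi]\le\operatorname{tr}M$ for every positive semidefinite matrix $M$.*

*(ii) Two given rows of $A$ coincide with probability at most $(2/3)^d$.*

*(iii) If $1\le i\le d$ and $F\ge0$ depends only on $\lambda$ and the columns other than $c_i$, then*

$$\mathrm E_{d,N}\big[(G^{-1})_{ii}F\big]\le\frac{2H_{N-1}}{N-d}\,\mathrm E_{d-1,N}[F].$$

PROOF. Write $\Pi=\Pi_i$ and $\nu=p_i(1-p_i)\le1/4$. Centered Bernoulli variables have variance $\nu$ and fourth moment $\nu(1-3\nu)$. Expand $(\xi^{\mathsf T}\Pi\xi)(\xi^{\mathsf T}M\xi)$ under the product Bernoulli law, and divide by $\nu\operatorname{tr}\Pi$ as in (8). This gives

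$$\mathrm E[\xi^{\mathsf T}M\xi]=\nu\operatorname{tr}M+\frac{2\nu\operatorname{tr}(\Pi M)+(1-6\nu)\sum_j\Pi_{jj}M_{jj}}{\operatorname{tr}\Pi}. \tag{10}$$

The right side is at most $[3\nu+(1-6\nu)^+]\operatorname{tr}M\le\operatorname{tr}M$, which proves (i).

For (ii), suppose that rows $j$ and $k$ agree in all earlier columns, so that $\Pi(e_j-e_k)=e_j-e_k$. Take $M=(e_j-e_k)(e_j-e_k)^{\mathsf T}$. The left side of (10) is then the probability that the two rows differ in column $i$. The numerator on the right is $4\nu+(1-6\nu)(\Pi_{jj}+\Pi_{kk})$, which is nonnegative because $0\le\Pi_{jj}+\Pi_{kk}\le2$ and $\nu\le1/4$. The rows therefore separate with probability at least $2\nu$, whose mean over $p_i$ is $1/3$.

For (iii), the columns $c_1,\dots,c_d$ are exchangeable by (9), so take $i=d$. The factor $(G^{-1})_{dd}=\|\Pi_dc_d\|^{-2}$ cancels the numerator in (8), and constant columns have probability zero. It remains to observe that

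$$\int_0^1\frac{1-p^N-(1-p)^N}{p(1-p)}\,dp=\sum_{k=1}^{N-1}\frac N{k(N-k)}=2H_{N-1}.\qquad\square$$

To average over $N$, we use the following elementary facts about a Poisson variable $K$ with mean $s$ and a function $\phi\ge0$:

$$\mathrm E\frac{\phi(K+1)}{K+1}\le\frac{\mathrm E\phi(K)}s,\qquad \mathrm E\frac{\phi(K+2)}{(K+1)(K+2)}\le\frac{\mathrm E\phi(K)}{s^2},\qquad \mathrm E(d+K)^3\le(d+s+1)^3. \tag{11}$$

## 5. RPLI—HIGH-DIMENSIONAL BEHAVIOR

We first bound the noise of RPLI itself, for uncorrelated errors and then for arbitrary ones. Both bounds contain a logarithm. We then remove the logarithm in the uncorrelated case by combining several copies of RPLI.

THEOREM 5.1. *For all $d\ge1$ and $s>0$, RPLI satisfies $\mathrm E\bar n\le d+1+s$ and*

$$\mathrm E\bar\kappa\le\frac{2d}s\Big[1+\ln(d+s)+(d+s+1)^3(2/3)^d\Big].$$

PROOF. The first bound follows from $n\le N$ and Theorem 4.1.

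For the second, $r$ is at most one plus the number of pairs of rows that coincide after $c_i$ is deleted. Lemma 3.1(iii) and Lemma 4.2(ii)–(iii) give

$$\mathrm E\big[\|\partial_iw(X)\|^2\mid N\big]\le\frac{2H_{N-1}}{N-d}\Big(1+\frac{N^2}2(2/3)^{d-1}\Big)\le\frac{2\,[1+\ln N+N^3(2/3)^d]}{N-d}.$$

Sum over $i$, and apply (11) and Jensen's inequality. □

For example, with $d=s=100$, RPLI uses at most $201$ vertices on average and has $\mathrm E\bar\kappa<12.6$. PLI uses $101$ vertices and has $\bar\kappa=200$.

R-SPLINE uses common random numbers, so its errors are usually correlated, and its objective is not affine. The next result makes no assumption about the form of the departure from linearity.

THEOREM 5.2. *Let $d\ge1$ and $s>0$. Let $f:\mathbb V\to\mathbb R$ be any function and $\ell$ any affine function with slope $\beta$, neither depending on the marks. Then RPLI satisfies*

$$\mathrm E\int_Q\|\nabla\bar f(x)-\beta\|^2dx\le C\Big(1+\frac ds\Big)^2\ln(d+s+1)\cdot\frac1{2^d}\sum_v\big(f(v)-\ell(v)\big)^2.$$

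PROOF. Rules reproduce affine functions, so we may take $\ell=0$. The left side is then a quadratic form in $f$. It is invariant under each reflection $v_i\mapsto1-v_i$, because the law of the marks is. The functions $\chi_S(v)=\prod_{i\in S}(1-2v_i)$ are therefore orthogonal for this form. They are also an orthonormal basis for the uniform distribution on $\mathbb V$, so it suffices to treat $f=\chi_S$.

Fix $N$, and put $H=H_{N-1}$ and $\alpha=N/(N-d)\ge1$. For $k\le d$ and $S\subseteq\{1,\dots,k\}$, let $R_k(S)=\mathrm E_{k,N}\|\gamma\|^2$, where $\gamma$ is the least-squares slope of $\chi_S$ over the $N$ rows. Then $R_k(\emptyset)=0$. For nonempty $S$, we may assume by exchangeability that $k\in S$.

Let $\chi$ and $\chi'$ be the vectors of values of $\chi_S$ and $\chi_{S\setminus\{k\}}$ on the rows. With $D=\operatorname{diag}(\chi')$ and $\xi=c_k-p_kc_0$, we have

$$\chi=(1-2p_k)\chi'-2D\xi.$$

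Let $B$ be the matrix that maps a response vector to its slopes in the regression on $c_0,\dots,c_{k-1}$. Then $Bc_0=0$. Also, $\|B\|^2$ is the sum of the slope entries on the diagonal of that regression's inverse Gram matrix, so $\mathrm E\|B\|^2\le2H\alpha$ by Lemma 4.2(iii). The normal equations give

$$\gamma_k=\frac{\Pi_kc_k\cdot\chi}{\|\Pi_kc_k\|^2},\qquad(\gamma_1,\dots,\gamma_{k-1})=B(\chi-\gamma_kc_k)=(1-2p_k)B\chi'-2BD\xi-\gamma_kB\xi.$$

We bound these terms in turn. Since $\|\chi\|^2=N$, we have $\gamma_k^2\le N/\|\Pi_kc_k\|^2$. Lemma 4.2(iii) gives $\mathrm E\gamma_k^2\le2H\alpha$.

Now condition on $p_k$ and the earlier columns. Inserting the same bound on $\gamma_k^2$ into (8) gives

$$\mathrm E\big[\gamma_k^2\|B\xi\|^2\big]\le\frac N{N-k}\|B\|^2\le\alpha\|B\|^2.$$

Lemma 4.2(i) gives $\mathrm E\|BD\xi\|^2\le\|B\|^2$. Finally, $p_k$ is independent of $B\chi'$, and $\mathrm E(1-2p_k)^2=1/3$.

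Using $\|y_1+y_2+y_3\|^2\le2\|y_1\|^2+4\|y_2\|^2+4\|y_3\|^2$, we obtain

$$R_k(S)\le\tfrac23R_{k-1}(S\setminus\{k\})+2H\alpha(17+4\alpha)\le\tfrac23R_{k-1}(S\setminus\{k\})+42H\alpha^2.$$

By induction, $R_d(S)\le126H\alpha^2$.

It remains to average over $N=d+1+K$. Since $(K+1)^{-2}\le2/[(K+1)(K+2)]$, (11) gives

$$\mathrm E[H\alpha^2]\le\frac2{s^2}\,\mathrm E\big[(d+K)^2(1+\ln(d+K))\big]\le C\,\frac{(d+s)^2}{s^2}\ln(d+s+1).$$

The last step uses $\ln(d+K)\le\ln(d+s)+(d+K)/(d+s)$ and the third-moment bound in (11). □

Theorem 5.2 applies to $f=\hat g_m$ by conditioning on the sample path. With $s=d$, the amplification factor is $O(\log d)$. By comparison, PLI has $\|\nabla\bar f\|^2=4d$ almost everywhere when $f=\chi_{\{1,\dots,d\}}$, whatever the orientation of its simplices.

The logarithm in Lemma 4.2(iii) comes from values of $p$ near $0$ or $1$, where the column is nearly constant. To remove it, we pass each coordinate through a map that slows down near these values. The resulting point is no longer uniform, and the next lemma controls the effect.

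For $0<\epsilon\le1/100$ and $0<y<1$, let

$$\psi(y)=\min\Big\{1,\sqrt{y/\epsilon},\sqrt{(1-y)/(2\epsilon)}\Big\},\qquad\rho(y)=\frac1{(1+3\epsilon)\psi(y)}.$$

Direct integration gives the first two relations below, and Jensen's inequality then gives the third:

$$\int_0^1\rho=1,\qquad\int_0^1\rho^{3/2}\le1+9\epsilon,\qquad\int_0^1\rho\ln\rho\le18\epsilon. \tag{12}$$

LEMMA 5.3. *Evaluate RPLI in dimension $k\ge1$ at a point $Y$ that is independent of the marks and has independent components with density $\rho$. Then $\mathrm E\,n(Y)\le(1+18\epsilon)k+1+2s$, and*

$$\mathrm E\sum_{i=1}^k\psi(Y_i)^2\|\partial_iw(Y)\|^2\le\frac ks\Big[2\ln\frac1\epsilon+20+3(k+s+1)^3e^{-k/15}\Big].$$

PROOF. In this proof, $\mathrm E_\rho$ refers to evaluation at $Y$ and $\mathrm E$ to evaluation at a uniform point $X$. For any nonnegative function $Z$ of the point and the marks, Jensen's inequality and (12) give the entropy inequality

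$$\mathrm E_\rho Z\le18\epsilon k+\ln\mathrm Ee^Z. \tag{13}$$

Take $Z=N-k-1$. By Theorem 4.1, $\ln\mathrm Ee^Z=(e-1)s$, which proves the first assertion.

For the second assertion, we use $\|\partial_iw\|^2\le(G^{-1})_{ii}+(r-1)(G^{-1})_{ii}$ and treat the two terms separately.

*First term.* On almost every line parallel to $e_i$, the function $\theta_i$ is bounded, piecewise affine and nondecreasing. Its jumps are nonnegative and $\psi$ vanishes at $0$ and $1$, so

$$\int_0^1\psi\,\partial_i\theta_i\,dy_i\le\int_0^1\psi\,d\theta_i=-\int_0^1\psi'\theta_i\,dy_i.$$

Since $\psi\rho$ is constant and $\partial_i\theta_i=s(G^{-1})_{ii}$, it follows that

$$s\,\mathrm E_\rho\big[\psi(Y_i)^2(G^{-1})_{ii}\big]\le\mathrm E_\rho\big[|\psi(Y_i)\psi'(Y_i)|\,|\theta_i|\big].$$

We have $|\psi\psi'|\le1/(2\epsilon)$ and $\int|\psi\psi'|\rho\le\int|\psi'|=2$. Put $\tau=\ln(1/\epsilon)$ and $Z=\frac12\sum_i(|\theta_i|-\tau)^+$. Summed over $i$, the right side of the last display is at most $2k\tau+\epsilon^{-1}\mathrm E_\rho Z$.

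At a uniform point, the $p_i$ are independent and uniform by Theorem 4.1. The $\theta_i$ are therefore independent, with $\Pr\{|\theta_i|>t\}\le2e^{-t}$. Hence $\mathrm Ee^Z\le(1+2\epsilon)^k$, and (13) gives $\mathrm E_\rho Z\le20\epsilon k$. The first term contributes at most $(k/s)(2\tau+20)$.

*Second term.* Let $J_i$ indicate that two rows coincide after $c_i$ is deleted. Then $r-1\le NJ_i$. Since $\psi^2\rho\le1$,

$$\mathrm E_\rho\big[\psi(Y_i)^2(r-1)(G^{-1})_{ii}\big]\le\mathrm E\Big[(G^{-1})_{ii}\,NJ_i\prod_{l\ne i}\rho(X_l)\Big]. \tag{14}$$

Under $\mathrm P_{k-1,N}$, the remaining components $X_l$ are independent and uniform. Hölder's inequality with exponents $3$ and $3/2$, together with Lemma 4.2(ii) and (12), gives

$$\mathrm E_{k-1,N}\Big[J_i\prod_{l\ne i}\rho(X_l)\Big]\le\big(N^2(2/3)^{k-1}\big)^{1/3}e^{6\epsilon(k-1)}\le Ne^{-(k-1)/15}.$$

By Lemma 4.2(iii), the right side of (14) is at most $\mathrm E[3N^3e^{-k/15}/(N-k)]$. By (11), this is at most $3(k+s+1)^3e^{-k/15}/s$. Sum over $i$. □

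We can now prove the main result. The construction assigns a separate copy of RPLI to each dyadic range of distances from the facets of $Q$.

THEOREM 5.4. *For every $d\ge1$ and $0<s\le d$, there is a deterministic rule with*

$$\bar n\le d+1+s,\qquad\bar\kappa\le C\,\frac ds\ln\frac{2d}s.$$

*Consequently, $4d\le\inf_w\bar n\bar\kappa\le Cd$.*

PROOF. Both $\bar n-d-1$ and $\bar\kappa$ are nonnegative. Given positive upper bounds on their expectations, some realization of a random construction is within a factor of two of both bounds. To see this, divide each quantity by its bound and consider the sum.

If $s<\sqrt d$, then $\ln(2d)\le2\ln(2d/s)$, and Theorem 5.1 with parameter $s/2$ suffices. If $d$ is below an absolute constant, PLI suffices. We assume from now on that $d$ is large and $s\ge\sqrt d$. The value of $\epsilon\le1/100$ is chosen below.

*Construction.* Choose the integer $L$ with $d\le2^L<2d$. Cut $[0,1]$ at the points $2^{-l}$ and $1-2^{-l}$, for $1\le l\le L$. This gives $2L$ intervals. We call the first and last *end intervals* and the others *inner intervals*.

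Around each cut $t$, place a window of half-width $\epsilon\min(t,1-t)$. For each interval $I$, let $b_I$ be the continuous function that equals the indicator of $I$ outside the windows and is linear across each window. Then $\sum_Ib_I=1$ and $\int b_I=|I|$, and at most two of the $b_I$ are positive at any point. Define

$$\varphi_I(t)=\frac1{|I|}\int_0^tb_I,\qquad\text{so that}\qquad\sum_I|I|\,\varphi_I(t)=t.$$

Put $d_I=d|I|>1/2$. For an end interval, let $w^I$ be PLI. For an inner interval, let $w^I$ be RPLI with parameter

$$s_I=\epsilon\,d_I\min\big\{|I|^{-1/2},\,d_I^{1/2}\big\}.$$

Each dyadic length occurs at most twice among the inner intervals. Summing over these intervals gives

$$\sum_Is_I\le\epsilon d\sum_I|I|^{1/2}\le C\epsilon d,\qquad\sum_I\frac{d_I}{s_I}\le\frac1\epsilon\sum_I\big(|I|^{1/2}+d_I^{-1/2}\big)\le\frac C\epsilon. \tag{15}$$

Applying $\varphi_I$ to each component of $x$, set

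$$w(x)=\sum_I|I|\,w^I(\varphi_I(x)). \tag{16}$$

This map is continuous and satisfies (1). It is only piecewise quadratic, which we correct in the last step.

*Cost and noise.* Since at most two terms of (16) vary with $x_i$,

$$n(x)\le\sum_In^I(\varphi_I(x)),\qquad\kappa(x)\le2\sum_I\sum_{i:\,b_I(x_i)>0}b_I(x_i)^2\big\|(\partial_iw^I)(\varphi_I(x))\big\|^2. \tag{17}$$

Let $X$ be uniform on $Q$, and let $k_I$ count the components with $b_I(X_i)>0$. For a given $I$, condition on whether each $X_i$ lies to the left of, inside, or to the right of the support of $b_I$. Then $\varphi_I(X)$ lies in a fixed face of dimension $k_I$. On that face, $w^I$ is RPLI or PLI in dimension $k_I$. If $k_I=0$, the interval contributes one vertex and no noise.

An end interval has $\mathrm Ek_I\le2$, so it contributes at most a constant to the expectation of each bound in (17).

For an inner interval, $k_I$ is binomial with $d$ trials and success probability $(1+3\epsilon)|I|$. If $I=[t,2t]$, then $b_I$ rises over a length $2\epsilon t$ and falls over a length $4\epsilon t$. Integration shows that $b_I=\psi\circ\varphi_I$ on its support. The free components of $\varphi_I(X)$ are therefore independent with density $\rho$, and Lemma 5.3 applies. It applies to the intervals in $[1/2,1]$ by reflection.

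The exponential term in that lemma contributes at most $Cd_I/s_I$. Indeed, $s_I\le d_I^{3/2}$, and the binomial generating function gives $\mathrm E[k_Ie^{-k_I/30}]\le2d_Ie^{-d_I/C}$. Hence

$$\mathrm E\big[k_I(k_I+s_I+1)^3e^{-k_I/15}\big]\le C\big(1+d_I^{3/2}\big)^3\,\mathrm E\big[k_Ie^{-k_I/30}\big]\le Cd_I.$$

Combining Lemma 5.3 with (15) and (17), we obtain

$$\mathrm E\bar n\le d+C(\epsilon d+L),\qquad\mathrm E\bar\kappa\le\frac C\epsilon\ln\frac1\epsilon.$$

Take $\epsilon=s/(C_1d)$ for a sufficiently large absolute constant $C_1\ge100$. Since $d$ is large and $s\ge\sqrt d$, we have $\mathrm E(\bar n-d-1)\le s/4$. Fix a realization with $\bar n\le d+1+s/2$ and $\bar\kappa\le C(d/s)\ln(2d/s)$.

*Piecewise linearity.* Replace all the $\varphi_I$ by their linear interpolants on a common grid that contains $0$, $1$ and the window endpoints. The identity $\sum_I|I|\varphi_I(t)=t$ is preserved, so (16) is now a rule.

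Let the grid spacing tend to zero. For almost every $x$, each original point $\varphi_I(x)$ lies in the relative interior of a piece of $w^I$ restricted to its face. The approximating points lie in the same face and converge to $\varphi_I(x)$. The slopes of the interpolants are uniformly bounded and converge almost everywhere.

Thus $n$ and $\kappa$ converge boundedly, almost everywhere, to their original values. A sufficiently fine grid gives the required rule. The final assertion follows by taking $s=d$ and using Theorem 2.2(i). □

## 6. RPLI IMPLEMENTATION

Two matters arise when RPLI is placed inside R-SPLINE: (i) where the gradient is evaluated, and (ii) how the marks are stored.

(i) R-SPLINE does not request gradients at uniform points of a hypercube. Its routine PERTURB draws a point uniformly from a small cube, say of half-width $\delta$, centered at an integer solution. A rescaling reconciles the two distributions.

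PROPOSITION 6.1. *For every rule $w$ and every $0<\delta<1/2$, there is a rule $w^\delta$ such that*

$$w^\delta(x)=\delta\,w\big(z+(x-z)/\delta\big)+(1-\delta)\,w(z)$$

*whenever $z\in\mathbb V$, $x\in Q$ and $\max_i|x_i-z_i|\le\delta$.*

PROOF. Let $\eta$ equal $0$ on $[0,\delta]$, equal $1$ on $[1-\delta,1]$, and be linear in between. Let $\zeta(t)=[t-(1-\delta)\eta(t)]/\delta$. Then $\zeta$ is piecewise linear, with values $0,1,0,1$ at its breakpoints $0,\delta,1-\delta,1$. It therefore maps into $[0,1]$.

Applying both maps to each component, set $w^\delta(x)=\delta w(\zeta(x))+(1-\delta)w(\eta(x))$. This is a rule. Near $z$, we have $\eta(x)=z$ and $\zeta(x)=z+(x-z)/\delta$. □

When $x$ is uniform on the small corner cube at $z$, the point $z+(x-z)/\delta$ is uniform on $Q$. The phantom gradient of $w^\delta$ at the first point equals that of $w$ at the second. Theorems 5.1, 5.2 and 5.4 therefore carry over to PERTURB. The only additional vertex is the current solution $z$.

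(ii) The marks need not be generated in advance. The number of marks below an affine function $a$ is Poisson with mean $\Lambda=e^{a_0}\prod_i(1+e^{\theta_i})$. Each has a vertex $z$ with independent Bernoulli components, with success probabilities $1/(1+e^{-\theta_i})$. Its height is $a(z)$ minus a standard exponential variable.

To evaluate the convex objective in Step 1 at a new $a$, generate such a sample and discard the marks that lie below a previously examined affine function. Add the rest to the stored marks. This reproduces the Poisson process exactly, and it makes no oracle calls. At the solution for a uniform point, the proof of Theorem 4.1 shows that $\Lambda$ has mean $d+1+s$. We do not bound the total running time of Step 1. Our cost measure counts oracle calls only, and PLI is much cheaper in other computation.

## 7. SUMMARY AND CONCLUDING REMARKS

For uncorrelated errors of equal variance, a continuous piecewise-linear extension can supply gradients whose average efficiency is within a constant factor of the best factorial design on the hypercube. Simulating any fixed percentage more vertices than PLI reduces the average variance from order $d$ to order one. For arbitrary errors independent of the marks, about twice as many vertices give an average amplification of $O(\log d)$.

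Three limitations remain.

(i) Theorem 5.4 is sharp in order when $s$ is proportional to $d$. We have no matching lower bound for smaller $s$. For rules with exactly $d+1$ vertices, we know only that the best $\bar\kappa$ lies between $2\ln d$ and $2d$.

(ii) We do not know whether another rule can remove the logarithm from Theorem 5.2.

(iii) The results concern one gradient in a given, fully feasible hypercube. They do not bound the effort of an entire adaptive search, and we report no numerical experiments. The constants are not optimized: with $s=d$, the bounds of Theorem 5.1 give a nearly eightfold gain over PLI at $d=100$ but show no gain at $d=20$.
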